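# Adaptive Multiple Importance Sampling with Bounded Batches: Non-Collapse, Consistency, and Oracle Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive multiple importance sampling (AMIS) fits each proposal to all past samples and then recomputes the weights of those same samples. Cornuet, Marin, Mira and Robert left its convergence open, and published consistency theorems change either the fitting rule or the weights. We prove that the unmodified algorithm with Student proposals converges almost surely with a fixed batch size. The result covers every target within constant factors of a log-concave density, with bounded or unbounded support. The batch size need only exceed a threshold that depends on the dimension and the degrees of freedom. No parameter constraint, covariance regularization or defensive component is used. We also prove a central limit theorem with the variance of the oracle that knows the target moments. The main tool is a coding inequality, which bounds the weight that recycling can destroy by the distance that the proposals travel.

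## 1. Introduction

Posterior expectations and model evidence are integrals $\pi(f)=\int f\,\pi$ against a density that can be evaluated but not sampled. Adaptive importance sampling estimates them while learning a proposal. At step $t$, AMIS [2] draws $N_t$ points from a density $q_t$. It then reweights *all* points drawn so far:

$$
G_t=\sum_{s=0}^tN_sq_s,\qquad w_i^t=\frac{\pi(x_i)}{G_t(x_i)},\qquad \hat\pi_t=\sum_i w_i^t\,\delta_{x_i}. \tag{1.1}
$$

The next proposal is the Student density whose location and scale matrix are the mean and covariance of $\hat\pi_t/\hat\pi_t(1)$.

Recycling is what makes AMIS attractive, and it is also the obstacle to its analysis. The weight of a point depends on later proposals, and those proposals were fitted to that point. A narrow proposal centered on a point erases its weight. The covariance can then shrink further, so nothing obvious prevents the estimate $\hat\pi_t(1)$ from collapsing to zero. The authors of [2] state convergence as unsolved and suggest looking for suitable growth rates of $N_t$. Is any growth needed? We show that, for a broad class of targets, it is not.

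**Overview of main results.** Let $\pi$ be within constant factors of a log-concave function. Let the batch sizes be bounded and at least $N_*(d,\nu)$, where $\nu>1$ is the number of degrees of freedom. Theorem 6.1 shows that, from every nondegenerate initial batch,

$$
\hat\pi_T(f)\to\pi(f)\ \text{ a.s.},\qquad
\sqrt{n_T}\,\big(\hat\pi_T(f)-\pi(f)\big)\Rightarrow\mathcal N\big(0,\operatorname{Var}_{q_*}(\pi f/q_*)\big).
$$

Here $n_T$ is the total sample size, and $q_*$ is the proposal built from the exact moments of $\pi$.

The proof examines the times at which $\hat\pi_T(1)$ is near its running minimum. At such a time, every heavy point created earlier has lost its weight. A coding inequality shows that this requires the proposals to have traveled far (Section 4). Conversely, they travel only by creating heavy points, and log-concavity makes them create too many (Section 5). The two bounds are compatible only if adaptation is slow, and slow adaptation forces accuracy (Section 6).

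## 2. Preliminaries

**Notation.** Fix $d\ge1$ and $\nu>1$, and put $p=d+\nu$ and $\tilde x=(1,x)\in\mathbb R^{d+1}$. The letters $C,c$ denote positive constants that depend only on $d,\nu$. The constants $C_\pi,c_\pi$ may also depend on the target, the initialization and $\bar N=\sup_tN_t$. *Eventually* means almost surely for all large $T$. Point $i$ belongs to batch $t(i)$, and $b_i=w_i^{t(i)}$ is its *birth weight*. Weights never increase. We write $n_T=\sum_{t\le T}N_t$, and $\mathbb E_t,\mathbb P_t$ for conditioning on batches $0,\dots,t$.

**Moment matrices and proposals.** Every positive definite matrix of size $d+1$ can be written as

$$
H=Z\begin{pmatrix}1&m^\top\\ m&\Sigma+mm^\top\end{pmatrix}.
$$

Let $q_H$ be the Student density with $\nu$ degrees of freedom, location $m$ and scale matrix $\Sigma$. Put

$$
R_H(x)^2=Z\,\tilde x^\top H^{-1}\tilde x=1+(x-m)^\top\Sigma^{-1}(x-m),\qquad v_H^2=\det\Sigma=\frac{\det H}{Z^{d+1}}.
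$$

Then

$$
c\,v_H^{-1}R_H^{-p}\le q_H\le C\,v_H^{-1}R_H^{-p},\qquad \tilde x\tilde x^\top\preceq R_H(x)^2H/Z. \tag{2.1}
$$

*Whitened* coordinates are those in which $m=0$ and $\Sigma=\mathrm{Id}$.

We use the metric $\mathsf d(H,H')=\inf\{s\ge 0:e^{-s}H\preceq H'\preceq e^sH\}$. Moving $H$ a distance $s$ changes $R_H$, $v_H$ and $q_H$ by factors of at most $e^{Cs}$. A $\delta$-separated set has at most

$$
(2+1/\delta)^Ce^{Cs} \tag{2.2}
$$

points in any ball of radius $s$. Indeed, after a congruence the center is $\mathrm{Id}$, and the points have norm at most $e^s$ and are $\delta e^{-s}$-separated in norm.

**The algorithm.** Put $H_t=\sum_iw_i^t\tilde x_i\tilde x_i^\top$ and $Z_t=\hat\pi_t(1)$. For $t\ge1$, batch $t$ is drawn i.i.d. from $q_t=q_{H_{t-1}}$. We abbreviate $R_t=R_{H_{t-1}}$ and $v_t=v_{H_{t-1}}$. Multiplying $\pi$ by a constant does not change the proposals, so we take $\int\pi=1$.

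**Assumption 2.1.**

1. $\phi/L\le\pi\le\phi$ for some $L<\infty$ and some upper semicontinuous log-concave function $\phi$.
2. The initial proposal satisfies $\sup_x|\tilde x|^pq_0(x)<\infty$. The initial batch is fixed, $q_0$ is positive on it, and $H_0\succ0$.
3. The batch sizes are deterministic and bounded, with $N_t\ge N_*$ for $t\ge1$.

The logistic initial proposal and the choice $\nu=3$ in [2] are allowed. Integrable log-concave functions decay exponentially, so $\phi(x)\le C_\pi e^{-c_\pi|x|}$.

Part 1 covers all log-concave targets and many multimodal ones. For example, let $-\log\pi$ be an $a$-strongly convex function plus an $\ell$-Lipschitz function. Jensen's inequality then fails by at most $\ell^2/2a$, so $-\log\pi$ is within $\ell^2/2a$ of its convex envelope. This includes finite Gaussian location mixtures and Gaussian priors with log-Lipschitz likelihoods.

**Scales.** For a horizon $T$ we use

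$$
\Lambda=T^{\varepsilon_0},\qquad\kappa=\Lambda^{2p+6},\qquad\rho=T^{\varepsilon},\qquad\tau=T^{\alpha}.
$$

We choose $\alpha$ first, then $\varepsilon$ sufficiently small, then $\varepsilon_0$ sufficiently small, and finally $N_*$ sufficiently large. All four depend only on $d,\nu$. In particular $\kappa\le\rho$, and every fixed power of $\rho$ that occurs below is $o(\tau^{1/3})$.

## 3. Geometry of the weighted moments

The moments cannot grow quickly.

**Lemma 3.1 (Upper bound).** *Eventually, $\max_{t\le T}\operatorname{tr}H_t\le\log^3T$.*

A *central ball* of $q_H$ is a whitened ball of radius $c_0$ contained in $\{R_H\le1/c_0\}$, where $c_0=c_0(d)$ is small. Its $q_H$-measure is at least some $c_1=c_1(d,\nu)>0$.

**Lemma 3.2 (Central balls).** *Let $H=\sum_iw_i\tilde x_i\tilde x_i^\top\succ0$, and let $g:\mathbb R^d\to[-\infty,\infty)$ be concave. Suppose that the points with $g(x_i)\ge-R_H(x_i)$ contribute a matrix $\succeq H/2$. Then $g\ge-C$ on a central ball of $q_H$.*

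Thus a fixed fraction of each batch is useful. On the other hand, a very narrow proposal can erase only $d$ points in general position. This gives a first, weak bound on collapse.

**Proposition 3.3 (Range).** *Given $\varepsilon_0>0$, if $N_*$ is large enough, then eventually*

$$
\max_{t\le T}\mathsf d(H_t,\mathrm{Id})\le\Lambda. \tag{3.1}
$$

A proposal that sees much less target mass than $Z_{t-1}$ must erase a heavy point.

**Lemma 3.4 (Mass or erasure).** *Eventually, for all $1\le t\le T$ and all $0<\ell\le Z_{t-1}/\kappa$, one of the following holds:*

1. *$\phi\,v_t\ge c\ell$ on a central ball of $q_t$;*
2. *some point has $w_i^{t-1}\ge Z_{t-1}/\kappa$ and $w_i^t\le\kappa\ell$.*

Finally, the positive values of a concave function have a single scale under a Student law.

**Lemma 3.5 (One scale).** *Let $q=q_H$. Let $h:\mathbb R^d\to[-\infty,\infty)$ be concave and upper semicontinuous, with $q(h>0)>0$. There is a number $a>0$ such that:*

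1. *$q(h\ge sa\mid h>0)\le Cs^{-\nu}$ for all $s>0$;*
2. *$q(a/C_2\le h\le C_2a\mid h>0)\ge1/2$, where $C_2=C_2(d,\nu)$;*
3. *if $h>-a/6$ on a central ball, then $q(h>0)\ge c$.*

## 4. A coding inequality for recycled weights

If $G_T$ were deterministic, martingale inequalities would control (1.1). We pay for its randomness with the length of a description of $G_T$. Isolated points of enormous weight would make this description too long, so we reveal their positions instead.

Let $\mathcal Z$ be the set of powers of two in $[e^{-2\Lambda},e^{\Lambda}]$.

**Definition 4.1 (Capped path).** Let $z\in\mathcal Z$, and let $I$ be a set of *revealed* points from batches $1,\dots,T$. Put

$$
Y_t=z+Z_t-\sum_{i\in I,\ t(i)\le t}w_i^t,\qquad
\widetilde H_t=\sum_{t(i)\le t}\min(w_i^t,\tau Y_t)\,\tilde x_i\tilde x_i^\top,
$$

$$
\mathcal L=\sum_{t=1}^T\mathsf d(\widetilde H_{t-1},\widetilde H_t),\qquad
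\mathcal E=\{1\le t\le T:Z_{t-1}>\tau Y_{t-1}\}.
$$

Only revealed points are ever capped, and $\widetilde H_{t-1}=H_{t-1}$ for $t\notin\mathcal E$. If $z\le Z_t$, then $Y_t\le2Z_t$, and therefore

$$
H_t\succeq\widetilde H_t\succeq\min(Z_t,\tau Y_t)\,H_t/Z_t\succeq\tfrac12Y_t\,H_t/Z_t. \tag{4.1}
$$

From now on, sums over $i\notin I$ run over batches $1,\dots,T$.

**Proposition 4.2 (Coding inequality).** *Fix a large $T$ and $\delta\in[T^{-1/2},\log\rho]$. Let $F_t(x,u)>0$ be measurable functions determined by the batches before $t$, with $\sup_uF_t(\cdot,u)$ integrable under $q_t$. Outside an event of probability $T^{-3}$, the following holds whenever (3.1) does.*

*For every $I$ and every $z\in\mathcal Z$ with $z\le\min_{t\le T}Z_t$, there is a function $G'$ with $|\log(G'/G_T)|\le C_0\delta$ such that $F_t'(x)=F_t(x,G'(x))$ satisfies*

$$
\sum_{i\notin I}\Big[\log F'_{t(i)}(x_i)+1-q_{t(i)}(F'_{t(i)})\Big]\le\mathcal D_\delta .
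$$

*Here $C_0=C_0(d,\nu)$ and*

$$
\mathcal D_\delta=C\Big[\Big(1+\frac{\log(\rho+1/\delta)}{\delta}\Big)(\mathcal L+\Lambda)+(|I|+|\mathcal E|)\log T+\frac T\rho\Big].
$$

Call $T$ *admissible* if $Z_T\le\Lambda\min_{t\le T}Z_t$. At an admissible time we take $z$ to be the power of two with $z\le\min_{t\le T}Z_t<2z$.

Put $\sigma=\rho^{2C_0+3}$. The *height* function at step $t$ is the concave function

$$
h_t(x)=\log\frac{\phi(x)\,v_t}{\sigma z}.
$$

Let $S$ be the number of points in batches $1,\dots,T$ with $b_i\ge zT^{-1/2}$. Define

$$
P_t=\sum_{t(i)=t,\ i\notin I}h_t(x_i)^+,\qquad
\Gamma_t=\max_{t(i)=t,\ i\notin I,\ R_t(x_i)\le\rho}\ \log^+\frac{b_i}{\tau^2Y_{t-1}},
$$

where an empty maximum is zero. By (2.1), for large $T$,

$$
\frac{\pi}{G_t}\le\tau z\,e^{h_t}\ \text{ on }\{R_t\le\rho\},\qquad\text{so}\qquad
\Gamma_t\le\max_{t(i)=t,\ i\notin I}\big(h_t(x_i)-\log\tau\big)^+. \tag{4.2}
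$$

**Proposition 4.3 (Budget).** *There are $\alpha,C_1>0$, depending only on $d,\nu$, such that eventually, if $T$ is admissible, every set $I$ satisfies*

$$
\sum_tP_t+S\log T+\mathcal L\le C_1\Big[\sum_t\Gamma_t+(|I|+|\mathcal E|)\log T+\frac{T}{\sqrt\rho}\Big]. \tag{4.3}
$$

The left side contains the *sum* of the positive heights in each batch. The right side contains only their *maximum*. This is where the batch size helps.

## 5. Slow adaptation at admissible times

We now choose $I$ so that the right side of (4.3) can be absorbed into the left. Put $\mu_t=N_tq_t(h_t>0)$. Let $a_t$ be the scale of $h_t$ given by Lemma 3.5, with $a_t=0$ if $\mu_t=0$. The constants $K,\beta$ and the integers $k,J\ge2$ below are chosen in the proof of Theorem 5.2.

**Definition 5.1 (Revealing rule).** Fix $z\in\mathcal Z$ and $B\in\{J,J^2,\dots,J^J\}$. Step $t$ is *easy* if $\mu_t\ge K$ or $a_t\le\beta\log T$, and *hard* otherwise. A hard step is *marked* if at least one of the following holds:

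$$
\mu_t^{k-1}a_t>B\log T;\qquad\quad\mu_t\le1/B;\qquad\quad t\in\mathcal E\ \text{ and }\ \mu_t\le1/2. \tag{5.1}
$$

A batch is *lucky* if exactly $k$ of its points have positive height, and all these heights lie in $[a_t/C_2,C_2a_t]$. The set $I$ consists of the points of positive height in marked batches that are not lucky.

The definition is recursive. Whether step $t$ is marked is known before its batch is drawn.

**Theorem 5.2 (Slow adaptation).** *Eventually, if $T$ is admissible, there is a set $I$ such that*

$$
S+\mathcal L+(|I|+|\mathcal E|)\log T\le T^{1-\varepsilon/3}.
$$

## 6. Consistency and oracle variance

Put $H_*=\int\tilde x\tilde x^\top\pi$ and $q_*=q_{H_*}$.

**Theorem 6.1 (Convergence of AMIS).** *For every $d\ge1$ and $\nu>1$ there is $N_*=N_*(d,\nu)$ such that, under Assumption 2.1:*

1. *$H_T\to H_*$ almost surely.*
2. *For every $f\in L^1(\pi)$, $\hat\pi_T(f)\to\pi(f)$ almost surely.*
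3. *If $\int\pi^2f^2/q_*<\infty$, then*
$$
\sqrt{n_T}\,\big(\hat\pi_T(f)-\pi(f)\big)\Rightarrow\mathcal N\Big(0,\ \int\frac{\pi^2f^2}{q_*}-\pi(f)^2\Big).
$$

Part 1 says that the evidence estimate, the mean and the covariance all converge to their true values. Applying part 3 to $f-\pi(f)$ shows that the self-normalized estimator has asymptotic variance $\int\pi^2(f-\pi(f))^2/q_*$. The threshold $N_*$ does not depend on the target, on $L$ or on the initialization.

## 7. Further related work and discussion

The weights (1.1) are the balance heuristic of Veach and Guibas [11], also studied by Owen and Zhou [8]. Limit theorems with a fixed number of steps and growing samples appear in [2, 3]. Marin, Pudlo and Sedki [7] prove consistency for a modification of AMIS that learns from the latest batch only and uses growing batches. Thijssen and Kappen [10] obtain consistency by replacing the balance heuristic. Portier and Delyon [9] prove an oracle central limit theorem for weights that are not recycled. Theorem 6.1 keeps both the original weights and the original learning rule, and it proves stability of the parameters instead of assuming it.

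Several ingredients are classical. Proposition 4.2 combines a union bound weighted by code length, as in Barron and Cover [1], with the sample compression idea of Littlestone and Warmuth [6]. The log-determinant telescoping in Proposition 4.3 is familiar from stochastic regression [5].

The result has limits. We have not computed $N_*$, and the value given by the proof is very large. Smaller batches and mixture proposals are not covered. Neither are targets that are not comparable to a log-concave density, such as heavy-tailed or banana-shaped ones.

## Appendix A. Proofs

**Proof of Lemma 3.1.** The sum $U_T=\sum_{t(i)\le T}b_i|\tilde x_i|^2$ is nondecreasing in $T$ and bounds $\operatorname{tr}H_t$ for $t\le T$. With $f=\pi|\tilde x|^2$,

$$
\mathbb EU_T=U_0+\mathbb E\int f\sum_{t=1}^T\frac{G_t-G_{t-1}}{G_t}\le C_\pi+\mathbb E\int f\log\frac{G_T}{q_1}\le C_\pi\log T.
$$

The last step uses Jensen's inequality, boundedness of $f$, and $\int G_T=n_T$. Apply Markov's inequality and Borel–Cantelli along $T=2^j$. ∎

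**Proof of Lemma 3.2.** Whiten and rescale so that $H=\mathrm{Id}$, and write $r_i=R_H(x_i)$. Let $\mathcal J$ index the stated points. Since $\sum_{\mathcal J}w_i\ge1/2$ and $\sum_iw_ir_i^2=d+1$, some $j\in\mathcal J$ has $r_j^2\le2(d+1)$.

For $i\in\mathcal J$ put $y_i=x_j+(x_i-x_j)/r_i$. Then $|y_i|\le r_j+1$, and concavity gives $g(y_i)\ge-r_j-1$. For every unit vector $e$,

$$
\tfrac12\le\sum_{\mathcal J}w_i\langle e,x_i-x_j\rangle^2\le(d+1)\max_{\mathcal J}\langle e,y_i-y_j\rangle^2.
$$

So the convex hull of the $y_i$ has width at least $(2d+2)^{-1/2}$ in every direction. By John's theorem, a convex body whose widths are all at least $w$ contains a ball of radius $w/2d$. ∎

**Proof of Proposition 3.3.** Call $w_i^t\,\tilde x_i^\top H_t^{-1}\tilde x_i$ the *leverage* of point $i$ in $H_t$. Points of total leverage at most $1/2$ contribute a matrix $\preceq H_t/2$. The exponential tails of $\pi$ and the bound $G_t\ge q_1$ give $w_i^t|\tilde x_i|^2\le C_\pi\pi(x_i)^{1/2}$ for $t\ge1$. The same holds at $t=0$, because the initial batch is fixed. Hence, whenever $A\ge\max(\log(t+2),\mathsf d(H_t,\mathrm{Id}),C_\pi)$,

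$$
\text{the points with }\pi(x_i)<e^{-6A}\text{ have total leverage at most }1/4\text{ in }H_t. \tag{A.1}
$$

Let $A_T$ be the maximum of $\log(T+2)$ and $\max_{t\le T}\mathsf d(H_t,\mathrm{Id})$. Apply (A.1) and Lemma 3.2 with $g=\log\phi+6A_{t-1}$. For large $t$ this gives $q_t(\pi\ge e^{-7A_{t-1}})\ge c_1$. By the martingale strong law, eventually at least $c_1N_*T/2$ points of batches $1,\dots,T$ have $\pi\ge e^{-7A_T}$.

Order the points within each batch. By Borel–Cantelli, for all large $t$, every point of batch $t$ has $R_t\le t^2$. It also lies at whitened distance at least $t^{-d-2}$ from the affine hull of any $d$ or fewer earlier points. Indeed, there are $O(t^d)$ such hulls, and each excludes probability at most $Ct^{-d-2}$.

After discarding finitely many points, we are left with at least $c_1N_*T/3$ points with three properties:

- They have $\pi\ge e^{-7A_T}$.
- They have norm at most $e^{CA_T}$.
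- Any $d+1$ of them span a simplex of volume at least $e^{-CA_T}$.

For every $H$, the set $\{q_H\ge s\}$ is convex and has volume at most $1/s$. So each proposal exceeds $e^{CA_T}$ at no more than $d$ of these points. Put $M=\lfloor c_1N_*/6d\rfloor$. For large $T$, at least $d+1$ of the points therefore have $G_{MT}\le e^{CA_T}$. They give $H_t\succeq e^{-CA_T}\mathrm{Id}$ for $T\le t\le MT$.

With Lemma 3.1, we get $A_{MT}\le CA_T$ eventually. Hence $A_T=O(T^{\log C/\log M})$, and the exponent is below $\varepsilon_0$ when $N_*$ is large. ∎

**Proof of Lemma 3.4.** For a fixed set $E$ and level $u$, we have $\sum_tN_tq_t(E\cap\{G_t\le u\})\le u\operatorname{vol}E$. By the exponential supermartingale for indicators, the number of noninitial points with $x_i\in E$ and $G_{t(i)}(x_i)\le u$ exceeds $2u\operatorname{vol}E+s$ with probability at most $e^{-s}$.

Take a union bound over the ellipsoids $E=\{R_H\le e\Lambda^2\}$, with $H$ in a $1$-net of the range (3.1), and over dyadic values of $u\operatorname{vol}E$ in $[1,2n_T]$. By (2.2), eventually, for all $t\le T$ and $u>0$,

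$$
\#\{i:t(i)\le T,\ R_t(x_i)\le\Lambda^2,\ G_{t(i)}(x_i)\le u\}\le C(uv_t\Lambda^{2d}+\Lambda). \tag{A.2}
$$

Suppose that alternative 1 fails. Put $g=\log(\phi v_t/\ell)$ and $Z=Z_{t-1}$. By Lemma 3.2 and (A.1), the points with $g<-R_t$ and $\pi\ge e^{-6\Lambda}$ have total leverage at least $1/4$ in $H_{t-1}$. These points have $g\ge-C\Lambda$, so they satisfy $R_t\le\Lambda^2$ and $\pi\le\ell/v_t$. Their total weight is therefore at least $Z/4\Lambda^4$.

By (A.2), at most $C(\ell\Lambda^{2d}/w+\Lambda)$ of them have weight at least $w$. Let $w_{\max}$ be their largest weight. Integrate the count over $0<w\le w_{\max}$, using the trivial bound $n_T$ below $Z/n_T^2$:

$$
\frac{Z}{4\Lambda^4}\le\frac{Z}{n_T}+C\ell\Lambda^{2d}\log n_T+C\Lambda w_{\max}.
$$

Since $\ell\le Z/\kappa$, this forces $w_{\max}\ge Z/\kappa$. The same point has $w_i^t\le\pi(x_i)/q_t(x_i)\le C\ell\Lambda^{2p}\le\kappa\ell$. ∎

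**Proof of Lemma 3.5.** Whiten, and put $D=\{h>0\}$ and $r=\max(1,\operatorname{dist}(0,D))$. Let $a$ be the maximum of $h$ on $\{|x|\le3r\}$, attained at $y$. Choose $y_0\in D$ with $|y_0|\le2r$.

For part 1 we may assume $s\ge4$. If $h(x)\ge sa$, concavity along the segment $[y_0,x]$ gives $|x-y_0|\ge sr$. The map $x\mapsto y_0+(x-y_0)/s$ sends such an $x$ into $D$, to a point of norm at most $6|x|/s$. As $|x|\ge s/2$, this multiplies the density by at least $cs^p$. The Jacobian is $s^{-d}$, so $q(D)\ge cs^\nu q(h\ge sa)$.

For $0<s\le1/2$, the map $x\mapsto(1-s)x+sy$ sends $D$ into $\{h>sa\}$. On $D$ it increases the norm by at most $3s\max(1,|x|)$. Thus $q(h>sa)\ge(1-Cs)q(D)$. Together with part 1, this gives part 2.

For part 3, the map $x\mapsto\frac56x+\frac16y$ sends the central ball into $D\cap\{|x|\le C+r/2\}$. Hence $r\le C$, and $D$ contains a ball of radius $c$ within distance $C$ of the origin. ∎

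**Proof of Proposition 4.2.** *Descriptions.* Fix a maximal $\delta$-separated set of positive definite matrices that contains $\mathrm{Id}$. A *description* has three parts:

- a sequence $A_0,\dots,A_{T-1}$ in this net, with $A_{-1}=\mathrm{Id}$;
- an index set $I$;
- for each $t<T$, a possibly empty list of at most $(d+1)^2$ pairs $(i,j)$, where $i\in I$, $t(i)\le t$, and $j$ is an integer with $|j|\le T^2$.

It defines

$$
H'_t=A_t+\sum_{(i,j)}e^{j/T}\,\frac{\tilde x_i\tilde x_i^\top}{|\tilde x_i|^2},\qquad G'=N_0q_0+\sum_{t=1}^TN_t\,q_{H'_{t-1}}.
$$

Call it *valid* if $\mathsf d(H_t',H_t)\le3\delta$ for all $t<T$. In that case $|\log(q_{H'_{t-1}}/q_t)|\le C_0\delta$, and the same bound holds for $G'/G_T$.

We weight a description by a product of factors. A move $A_{t-1}\ne A_t$ of length $s$ contributes $\rho^{-1}(2+1/\delta)^{-C}e^{-Cs}$. Each element of $I$ contributes $T^{-2}$, and each nonempty list contributes $T^{-C}$. By (2.2), for suitable $C$ the total weight of all descriptions is at most

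$$
(1+1/\rho)^T(1+T^{-2})^{n_T}(1+1/T)^T\le e^{T/\rho+2}.
$$

*One description.* Fix a description, and let $\Xi$ be the sum in the statement. We claim that

$$
\mathbb E\big[e^{\Xi}\,\mathbf 1_{\rm valid}\big]\le e^{C_0\delta|I|}. \tag{A.3}
$$

The sample has joint density $\prod_iq_{t(i)}(x_i)$. On the valid event, replace the factors with $i\in I$ by $q_{H'_{t(i)-1}}(x_i)$. This costs at most the right side of (A.3). The new factors involve only $x_I=(x_i)_{i\in I}$, and their product is a probability density in $x_I$.

Now fix $x_I$, which fixes $G'$, and drop the indicator. Integrate out the other points in reverse order. Each contributes a factor $me^{1-m}\le1$, where $m=q_{t(i)}(F'_{t(i)})$. Integrating over $x_I$ proves (A.3).

By Markov's inequality, outside an event of probability $T^{-3}$, every valid description satisfies

$$
\Xi\le\log(1/\text{weight})+C_0\delta|I|+T/\rho+2+3\log T. \tag{A.4}
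$$

*A short valid description.* Keep $A_t=A_{t-1}$ as long as this matrix is within $2\delta$ of $\widetilde H_t$. Otherwise move to a net point within $\delta$ of $\widetilde H_t$. Between two moves the capped path travels at least $\delta$. So there are at most $1+\mathcal L/\delta$ moves. By (3.1) and (4.1), their total length is at most $3\mathcal L+C\Lambda$.

If $t+1\in\mathcal E$, then $H_t-\widetilde H_t$ is a nonnegative combination of the matrices $\tilde x_i\tilde x_i^\top/|\tilde x_i|^2$ with $i\in I$ and $t(i)\le t$. By Carathéodory's theorem for cones, $(d+1)^2$ terms suffice. Discard coefficients below $e^{-T}$, and round the others to powers of $e^{1/T}$. The resulting description is valid, and (A.4) gives the claim. ∎

**Proof of Proposition 4.3.** The constants $C$ in this proof do not depend on $\alpha$ or $\varepsilon$.

*Erased weight requires a long path.* Put $\lambda=\rho T/(\sigma z)$ and

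$$
\psi_t=\frac{\lambda\pi}{2TN_tq_t}+\frac14\sqrt{\frac{\lambda\pi}{G_t}}\ \mathbf 1\{G_t\le\lambda\pi\}.
$$

Comparing the sum of the second terms with $\int_0^{\lambda\pi}u^{-1/2}du$ gives $\sum_tN_tq_t\psi_t\le\lambda\pi$ pointwise.

Apply Proposition 4.2 with $\delta=\log\rho$ and

$$
F_t(x,u)=(1+\psi_t(x))\exp\big(-\rho^{C_0}\lambda\pi(x)/u\big).
$$

A union bound over $z\in\mathcal Z$ keeps the failure probabilities summable. Since $\rho^{C_0}/G'\ge1/G_T$,

$$
\sum_tN_tq_t(F_t')\le\int(G_T+\lambda\pi)\,e^{-\lambda\pi/G_T}\le\int G_T=n_T.
$$

Thus $\sum_{i\notin I}(q_{t(i)}(F'_{t(i)})-1)\le N_0+|I|$. Admissibility gives

$$
\sum_i\frac{\rho^{C_0}\lambda\pi(x_i)}{G'(x_i)}\le\rho^{2C_0}\lambda Z_T\le\frac T\rho .
$$

For large $T$ we have $\psi_t\ge e^{h_t}$. Also $\psi_{t(i)}(x_i)\ge T^{1/5}$ whenever $b_i\ge zT^{-1/2}$. Therefore

$$
\sum_tP_t+S\log T\le C\big[\mathcal L+(|I|+|\mathcal E|)\log T+T/\rho\big]. \tag{A.5}
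$$

*A long path requires heavy points.* Let $u_t$ be the least $u\ge0$ with $\widetilde H_t\preceq e^u\widetilde H_{t-1}$. Considering the eigenvalues of $\widetilde H_{t-1}^{-1}\widetilde H_t$ gives

$$
\mathsf d(\widetilde H_{t-1},\widetilde H_t)\le(d+2)u_t-\log\frac{\det\widetilde H_t}{\det\widetilde H_{t-1}}.
$$

The determinants telescope, so $\mathcal L\le(d+2)\sum_tu_t+C\Lambda$. Old weights do not increase. Hence (2.1) and (4.1) give

$$
e^{u_t}\le\max\Big(1,\frac{Y_t}{Y_{t-1}}\Big)+\frac{2}{Y_{t-1}}\sum_{t(i)=t}\min(b_i,\tau Y_t)\,R_t(x_i)^2.
$$

There are three kinds of batches.

- Some point has $R_t>\rho$. The whitened points are i.i.d., so a Chernoff bound shows that eventually there are at most $T/\rho$ such batches. Each has $u_t\le C\Lambda$.
- All points have $R_t\le\rho$ and $b_i<zT^{-1/2}$. Then $u_t\le3\bar N\rho^2T^{-1/2}$.
- At most $S$ batches remain. For these, $Y_t\le(1+\bar N\tau^2e^{\Gamma_t})Y_{t-1}$, so $u_t\le4\log\tau+\Gamma_t$.

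Consequently $\mathcal L\le C[\alpha S\log T+\sum_t\Gamma_t+T/\sqrt\rho]$. Insert this in (A.5), and choose $\alpha$ small enough to absorb the term in $S$. ∎

**Proof of Theorem 5.2.** Put $\eta=1/(6C_1)$. We choose $K,\beta,k$ in terms of $\alpha,\eta$, and then choose $\varepsilon$ and $J$. Constants $C'$ may depend on $\alpha,\eta,K,k$. Constants $C''$ may also depend on $\varepsilon,J$. Neither depends on the batch sizes.

Call step $t$ *rich* if $q_t(h_t\ge\frac12\log\tau)\ge c_1$, and let $n_{\rm rich}$ count the rich steps up to $T$.

For fixed $z,B$, the variables $P_t$, $\Gamma_t$, the number of points revealed at step $t$, and the indicator that step $t+1$ is rich are adapted. Set them to zero when $\mathsf d(H_{t-1},\mathrm{Id})>\Lambda$. They are then bounded by $C_\pi\Lambda$. By Azuma's inequality and a union bound over $z,B$, eventually each of their sums is within $T^{3/4}$ of the sum of its conditional means.

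We write $\mathrm{err}$ for terms bounded by $C''T^{3/4}\log T$. Put

$$
\bar P=\sum_t\mathbb E_{t-1}P_t,\qquad W=\bar P+S\log T,\qquad Q=\sum_{t\text{ hard}}\mu_t^ka_t.
$$

Note that $Q$ does not depend on $B$.

*Step 1: easy steps.* Nothing is revealed at an easy step, so Lemma 3.5 gives $\mathbb E_{t-1}P_t\ge c\mu_ta_t$. By (4.2),

$$
\mathbb E_{t-1}\Gamma_t\le\int_{\log\tau}^\infty\min\big(1,\ C\mu_t(a_t/s)^\nu\big)\,ds.
$$

This is at most $Ca_t\mu_t^{1/\nu}$. It is also at most $C\mu_ta_t(a_t/\log\tau)^{\nu-1}$. Choose $K$ large and $\beta$ small. Then $\mathbb E_{t-1}\Gamma_t\le\eta\,\mathbb E_{t-1}P_t$ at every easy step.

Rich steps are easy once $c_1N_*\ge K$. Hence

$$
n_{\rm rich}\log T\le C'\bar P/N_*. \tag{A.6}
$$

*Step 2: counting the other steps.* Call step $t$ *grounded* if alternative 1 of Lemma 3.4 holds with $\ell=z/\kappa^3$. Then $h_t\ge-C\varepsilon\log T$ on a central ball. If $\varepsilon$ is small relative to $\beta$ and $N_*$ is large, part 3 of Lemma 3.5 shows that the step is easy.

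At a step that is not grounded, some weight falls from at least $Z_{t-1}/\kappa\ge z/\kappa$ to at most $z/\kappa^2$. This happens at most once to each point. If also $t\in\mathcal E$, that weight exceeded $Y_{t-1}$, so the point belongs to $I$. Thus

$$
\#\{\text{hard}\}\le\#\{\text{not grounded}\}\le S+N_0,\qquad\#\{t\in\mathcal E:t\text{ hard}\}\le|I|. \tag{A.7}
$$

For $t\in\mathcal E$, apply Lemma 3.4 again with $\ell=\tau z/\kappa^3$. Either the step is rich, or the weight of a point of $I$ falls from at least $\tau z/\kappa$ to at most $\tau z/\kappa^2$. Therefore

$$
|\mathcal E|\le|I|+n_{\rm rich}. \tag{A.8}
$$

*Step 3: marked steps.* Take $k\ge C_2^2/\eta$. In a lucky batch, $\Gamma_t\le C_2a_t\le\eta P_t$. In any other marked batch, $\Gamma_t=0$ by (4.2). So $\mathbb E_{t-1}\Gamma_t\le\eta\,\mathbb E_{t-1}P_t$ also holds at marked steps.

Once $N_*\ge\max(k,2K)$, the batch of a hard step is lucky with probability at least $(\mu_t/2k)^ke^{-2K}$. It follows that $Q\le C'\bar P$.

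A marked step reveals at most $\mu_t$ points in expectation. Summing over the three cases of (5.1) and using (A.7),

$$
|I|\le\frac{Q}{B\log T}+\frac{S+N_0}{B}+\frac{|I|}{2}+T^{3/4}.
$$

Hence

$$
|I|\log T\le C'W/B+\mathrm{err}. \tag{A.9}
$$

*Step 4: unmarked hard steps in $\mathcal E$.* These steps have $1/2<\mu_t<K$ and $\mu_t^{k-1}a_t\le B\log T$. Moreover,

$$
\mathbb E_{t-1}\Gamma_t\le C\mu_ta_t\le C'\mu_t^ka_t.
$$

Among the $J$ possible values of $B$, choose one for which the hard steps with $\mu_t^{k-1}a_t/\log T\in(B/J,B]$ contribute at most $Q/J$ to $Q$. By (A.7), the remaining steps of the present kind number at most $|I|$. Each has $\mathbb E_{t-1}\Gamma_t\le C'(B/J)\log T$. By (A.9), the total over all steps of this kind is at most $C'W/J+\mathrm{err}$.

*Step 5: unmarked hard steps outside $\mathcal E$.* These steps have $\mu_t<K$, $a_t\le J^{Jk}\log T$ and $Z_{t-1}\le\tau Y_{t-1}$. We claim that

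$$
\mathbb E_{t-1}\Gamma_t\le\big(\eta+C''\,\mathbb P_{t-1}(\text{step }t+1\text{ is rich})\big)\log T. \tag{A.10}
$$

For $s\ge1$, let

$$
E=\{R_t\le\rho,\ \ \pi/G_t\ge\tau^2Y_{t-1},\ \ h_t\le sa_t\}.
$$

By (4.2), $h_t\ge\log\tau$ on $E$. By (4.2) and Lemma 3.5,

$$
\mathbb E_{t-1}\Gamma_t\le sa_tN_tq_t(E)+CKa_ts^{1-\nu}.
$$

Choose $s\le C''$ so that the second term is at most $\frac\eta2\log T$. If the first term is also that small, (A.10) holds. Otherwise $N_tq_t(E)\ge1/C''$. Since always $\mathbb E_{t-1}\Gamma_t\le C''\log T$, it suffices to show that the next step is rich with probability at least $1/C''$.

On $E$, the function $\log(\pi/G_t)$ ranges over an interval of length at most $sa_t\le C''\log T$. So there are a subset $E'$ with $N_tq_t(E')\ge1/C''$ and a level $w\ge\tau^2Y_{t-1}$ such that $w\le\pi/G_t\le\rho w$ on $E'$. Since $\mu_t<K$, with probability at least $1/C''$ exactly $d+1$ new points fall in $E'$ and all the others have $h_t\le0$.

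Put $\bar H=H_{t-1}/Z_{t-1}$. The whitened batch is a standard Student sample of bounded size. So, with probability tending to one uniformly as $T\to\infty$, all its points have $R_t\le\rho$, and any $d+1$ of them satisfy $\sum\tilde x_i\tilde x_i^\top\succeq\bar H/\rho$.

On the intersection of these two events, the points in $E'$ contribute to $H_t$ a matrix between $(w/\rho)\bar H$ and $(d+1)\rho^3w\bar H$. By (2.1) and (4.2), all other points, old and new, contribute at most

$$
(\tau Y_{t-1}+\bar N\rho^2\tau z)\,\bar H\preceq(w/\rho)\bar H.
$$

Thus the points in $E'$ contribute at least $H_t/2$, and $v_{t+1}\ge\rho^{-C}v_t$. At these points $h_{t+1}\ge\frac23\log\tau$. Lemma 3.2, applied to $h_{t+1}-\frac23\log\tau$, shows that step $t+1$ is rich. This proves (A.10).

By (A.6) and (A.7), the total over steps of this kind is at most $\eta S\log T+C''\bar P/N_*+\mathrm{err}$.

*Step 6: absorption.* Steps 1–5 give

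$$
\sum_t\Gamma_t+(|I|+|\mathcal E|)\log T\le\Big(\eta+\frac{C'}J+\frac{C''}{N_*}\Big)W+\mathrm{err}.
$$

Choose $J$ and then $N_*$ so that the bracket is at most $3\eta=1/(2C_1)$. Proposition 4.3 yields $W=O(T/\sqrt\rho)$. The last display and (4.3) then give the same bound for $\mathcal L$ and for $(|I|+|\mathcal E|)\log T$. ∎

**Proof of Theorem 6.1.** *Step 1: a truncated estimate.* Let $T$ be large and admissible, and take $I$ from Theorem 5.2. Put

$$
\gamma=\varepsilon/15,\qquad\delta=T^{-\gamma},\qquad\omega=zT^{\gamma-1}.
$$

Then $\mathcal D_\delta\le T^{1-3\gamma}$.

Fix a deterministic function $f$ with values in $[0,1]$, which may depend on $T$. Apply Proposition 4.2, with a union bound over $z$, to the two functions

$$
F_t(x,u)=\exp\Big(\pm\delta f(x)\min\Big(1,\frac{\pi(x)}{\omega u}\Big)\Big).
$$

Let $g=f\min(1,\pi/(\omega G'))$. Since $e^{\pm\delta g}-1\le\pm\delta g+\delta^2g$,

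$$
\Big|\sum_{t(i)\le T}g(x_i)-\int gG_T\Big|\le\delta\int gG_T+\frac{\mathcal D_\delta}{\delta}+|I|+N_0.
$$

Replacing $G'$ by $G_T$ changes $g$ by a factor $1+O(\delta)$. Multiplying by $\omega$ gives

$$
\Big|\sum_if(x_i)\min(w_i^T,\omega)-\int f\min(\pi,\omega G_T)\Big|\le CT^{-\gamma}\Big(z+\int\min(\pi,\omega G_T)\Big). \tag{A.11}
$$

*Step 2: the truncation is inactive.* Take $f=1$ in (A.11) and use $Z_T\le2\Lambda z$. This gives $\int\min(\pi,\omega G_T)\le3\Lambda z$. Since $G_T\ge\sum_{t=1}^Tq_t$ and the minimum is concave, at least half of the steps satisfy

$$
\int\min(\pi,zT^\gamma q_t)\le6\Lambda z. \tag{A.12}
$$

By (A.7) and Theorem 5.2, at least $T/4$ of these steps are grounded. Fix one of them. On a central ball we have $\phi\ge u:=cz/(\kappa^3v_t)$.

Let $\mathbb B$ be a fixed Euclidean ball on which $\phi\ge c_\pi$. We claim that $R_t\le\kappa^4$ on $\mathbb B$. If not, join the central ball to a point of $\mathbb B$ with $R_t>\kappa^4$. The convex hull meets $\{R_t\le\kappa^4\}$ in a set of volume at least $c\kappa^4v_t$. On that set, log-concavity and boundedness of $\phi$ give $\pi\ge c_\pi u$. For small $\varepsilon_0$, (2.1) also gives $zT^\gamma q_t\ge u$ there. The integral in (A.12) is then at least $c_\pi\kappa z$, a contradiction.

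The function $R_t^2$ is a quadratic form in $\tilde x$. The claim therefore gives $R_t(x)\le C_\pi\kappa^4|\tilde x|$ everywhere. Also $u\ge e^{-C\Lambda}$, so the central ball lies in $\{|x|\le C_\pi\Lambda\}$, and $v_t\le C_\pi\Lambda^d$. By (2.1),

$$
q_t\ge\Lambda^{-C}q_1 .
$$

Choose $\varepsilon_0$ so that $T^\gamma\ge\Lambda^{C+2}$. Since $q_1\ge c_\pi\pi$, (A.12) gives $c_\pi\min(1,z\Lambda^2)\le6\Lambda z$. Hence $z\ge c_\pi/\Lambda$. Summing the lower bound on $q_t$ over the $T/4$ steps,

$$
\omega G_T\ge c_\pi\Lambda q_1\ge\pi .
$$

So both minima in (A.11) are inactive. As $z\le Z_0$, eventually every admissible $T$ satisfies

$$
|\hat\pi_T(f)-\pi(f)|\le C_\pi T^{-\gamma}. \tag{A.13}
$$

*Step 3: convergence of the moments.* Every record minimum of $(Z_t)$ occurs at an admissible time. By (A.13) with $f=1$, these minima cannot tend to zero. Thus $\inf_tZ_t>0$. By Lemma 3.1, every large $T$ is then admissible.

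Apply (A.13) to the positive and negative parts of the entries of $\tilde x\tilde x^\top\mathbf 1\{|x|\le\log^2T\}/\log^4T$. The remaining points contribute at most

$$
n_T\sup_{|x|>\log^2T}\pi(x)|\tilde x|^2/q_1(x)\to0.
$$

This proves part 1.

*Step 4: integrable functions.* By part 1, the ratios $q_t/q_*$ and $G_T/(n_Tq_*)$ tend to one uniformly. For $f\ge0$ in $L^1(\pi)$, put $g=\pi f/q_*$. Then

$$
\hat\pi_T(f)=(1+o(1))\,n_T^{-1}\sum_ig(x_i).
$$

Stop the process just before the first step at which $q_t\le Mq_*$ fails. Almost surely, for some integer $M$ it never stops. Enumerate the points in order. For the stopped process, both series

$$
\sum_i\mathbb P(g(x_i)>i),\qquad\sum_ii^{-2}\,\mathbb E\big[g(x_i)^2\mathbf 1\{g(x_i)\le i\}\big]
$$

converge, because $q_*(g)<\infty$. The conditional means of the truncated variables tend to $q_*(g)=\pi(f)$. The martingale strong law gives part 2.

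*Step 5: the limit law.* Again put $g=\pi f/q_*$. Let $n=n_T-N_0$ and $\chi_T=nq_*/\sum_{t=1}^TN_tq_t$. Define the random linear functional

$$
\mathbb M_T(\chi)=n^{-1/2}\sum_{1\le t(i)\le T}\big[g(x_i)\chi(x_i)-q_{t(i)}(g\chi)\big].
$$

We have $\sum_{t=1}^TN_tq_t(g\chi_T)=n\pi(f)$ exactly. The initial batch and $q_0$ affect $\hat\pi_T(f)$ by $O(1/n)$ almost surely. Hence

$$
\sqrt n\,\big(\hat\pi_T(f)-\pi(f)\big)=\mathbb M_T(\chi_T)+o(1).
$$

Each ratio $q_H/q_*$ is a constant times a power of a ratio of positive definite quadratic forms in $\tilde x$. It is therefore a smooth function of $\tilde x/|\tilde x|\in\mathbb S^d$, and it depends smoothly on $H$. By part 1, $\chi_T\to1$ almost surely in the Sobolev Hilbert space $\mathcal H$ of order $d$ on $\mathbb S^d$.

Point evaluations are uniformly bounded on $\mathcal H$. For the stopped process, orthogonality of martingale increments gives

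$$
\mathbb E\|\mathbb M_T\|_{\mathcal H^*}^2\le CM\,q_*(g^2).
$$

Thus $\mathbb M_T(\chi_T)-\mathbb M_T(1)\to0$ in probability.

Finally, the conditional variances of the $g(x_i)$ tend almost surely to $\operatorname{Var}_{q_*}(g)$. Domination by a multiple of $q_*$ gives the conditional Lindeberg condition. These are the hypotheses of the martingale central limit theorem [4, Corollary 3.1], which gives $\mathbb M_T(1)\Rightarrow\mathcal N(0,\operatorname{Var}_{q_*}(g))$. This proves part 3. ∎
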